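# Learning Unions of Subsequence Languages of Nearly Equal Length from Membership Queries Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite set $H$ of strings over $d\ge2$ symbols defines the language $L(H)$ of all strings having a member of $H$ as a subsequence. Matsumoto and Shinohara learned the language of $n$ strings with membership queries and $n+1$ equivalence queries, and asked whether the latter can be avoided. We show that they can when the strings have nearly the same length.

For every fixed $\Delta$, nonempty sets whose lengths differ by at most $\Delta$ are identified from membership queries alone. A randomized algorithm does this in polynomial time, and a deterministic one does it with polynomially many queries but no polynomial time bound. The case $\Delta=0$ settles a problem left open by Mousawi, San Pietro and Zilles. For $n$ strings of length $l$ and a known bound $N\ge n$, the randomized algorithm asks $O(nl(d+\log l)\log(2N/\delta))$ queries and errs with probability at most $\delta$. On the negative side, for fixed $d$ and $\Delta$, some targets of $O(l^2)$ strings of length at most $l$ require $\Omega(l^{\Delta+2})$ membership queries.

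## 1 Introduction

The subsequence language $L(w)$ consists of the strings from which $w$ can be obtained by deleting symbols. Let $\mathcal S^*$ be the class of finite unions of such languages. The minimal strings of a language in $\mathcal S^*$ are its *bases*. We write $n$ for their number, $l$ for their greatest length, and $d\ge 2$ for the size of the alphabet. The *spread* is the difference between the greatest and the least length of a base.

Matsumoto and Shinohara [8] proved that a single base is learnable from $dl+l+1$ membership queries. They learned all of $\mathcal S^*$ from $n+1$ equivalence queries and $mn$ membership queries, where $m$ is the length of the longest counterexample, and asked whether membership queries suffice. Later, Angluin et al. [2] showed that learning even one base from random examples is cryptographically hard. Aristote [4] learned $\mathcal S^*$ with automata as hypotheses, again using equivalence queries.

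The strongest results we know for membership queries alone are due to Mousawi, San Pietro and Zilles [9]. Polynomially many queries suffice for exactly two bases, and for at most two bases of equal length. Exactly three bases can require exponentially many queries, and the class with one or two bases of arbitrary lengths is not learnable at all. They left open whether polynomially many queries suffice for *any number of bases of equal length*.

In Section 3, we answer this question affirmatively, and more generally for every fixed bound $\Delta$ on the spread. Put

$$R=\binom{l+\Delta}{\Delta}(d-1)^{\Delta}\,(l+\Delta)\,(d+\Delta+\log l). \tag{1}$$

Thus $R=l(d+\log l)$ for $\Delta=0$, and $R$ is polynomial in $l$ and $d$ for fixed $\Delta$. Our main result, Theorem 1, identifies every nonempty target of spread at most $\Delta$ with probability at least $1-\delta$, using $O(nR\log(2N/\delta))$ membership queries. Here $N$ is an upper bound on $n$. If none is given, the learner computes one with $\log N=O((l+\Delta)\log d)$. The running time is polynomial for fixed $\Delta$.

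We also give a deterministic learner, which uses exhaustive search and asks $O(n^2R(l+\Delta)\log d)$ queries. For a nonempty target of arbitrary spread, the same method finds every base whose length is within $\Delta$ of the shortest, so that only the other bases need counterexamples.

In Section 4, we show that the exponent must grow with $\Delta$ as in (1), up to an additive constant. Boundedness of the spread is therefore the exact condition on the spread under which polynomially many membership queries suffice.

Our argument uses the classical fact that the number of supersequences of a given length depends only on the length of the string [5]. We combine it with double counting between consecutive levels, as in Sperner theory, and with sampling from the known members of a union, as in Karp, Luby and Madras [7]. The spread has a precedent in the work of Angluin and Chen [3] on learning almost uniform hypergraphs. Their upper bounds are exponential in the edge size, which corresponds to $l$ here. Our Theorem 5 adapts their lower bound construction to strings.

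## 2 Preliminaries

Let $\Sigma=\{a_1,\dots,a_d\}$ with $d\ge2$. The $i$-th symbol of $x$ is $x[i]$, and $x[i..j]=x[i]\cdots x[j]$. We write $u\le x$ if $u$ is a subsequence of $x$. Then $L(u)=\{x\mid u\le x\}$ and $L(H)=\bigcup_{u\in H}L(u)$. The base of $\log$ is 2.

A *target* $H_*$ is a nonempty finite set of strings, none of which is a subsequence of another. Its members are the bases. We put $n=|H_*|$, and let $l_0$ and $l$ be the least and the greatest length of a base. The target $\{\epsilon\}$ is recognized by one query, so we assume $l_0\ge1$.

We use Angluin's model [1]. The membership query $Mem(x)$ tells whether $x\in L(H_*)$. An equivalence query for $H$ either confirms $L(H)=L(H_*)$ or returns a string on which the two languages differ. A randomized learner can draw an integer uniformly from a given range in one step. Our learners receive an integer $\Delta\ge0$, and the randomized ones also receive $\delta\in(0,1)$. They are not told $n$, $l_0$ or $l$.

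We take two deterministic procedures from [8].

* $Shrink(x)$ receives $x\in L(H_*)$ and returns a base $s\le x$. It asks $|x|$ membership queries and runs in $O(|x|^2)$ time [8, Theorem 1].
* $First$ queries $(a_1\cdots a_d)^i$ for $i=0,1,\dots$ and applies $Shrink$ to the first positive string. That string has $i\le l_0$, so a base is found with at most $dl+l+1$ queries.

We also use the fact that a binomial random variable $X$ whose mean is an integer $\nu$ satisfies $\Pr[X\ge\nu]\ge1/2$ [6]. Finally, we put

$$b(k,i)=\binom ki(d-1)^{k-i}\qquad(0\le i\le k).$$

## 3 Learning algorithms using membership queries

Suppose that a set $W$ of bases is known and a base $v$ is not. Any string in $L(v)-L(W)$ can replace a counterexample, since $Shrink$ turns it into a new base.

To see where such strings lie, insert symbols into $v$ one at a time until some $g\in W$ appears as a subsequence. The string just before the last insertion is in $L(v)-L(W)$, and it lacks only one symbol of $g$. We shall show that the learner has a good chance of generating such a string from $g$, without knowing $v$.

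We first describe the insertions. Let $|v|=\nu\ge1$, and for $k\ge\nu$ let

$$T_k=\{x\in\Sigma^k\mid v\le x\text{ and }v\not\le x[1..k-1]\}.$$

Scan $x\in T_k$ from left to right, matching $v$ greedily. At each position, the first unmatched symbol of $v$ is *awaited*. The position is a *hit* if it carries this symbol, and a *miss* otherwise.

A *move at level $k$* is a triple $(x,i,c)$ such that $x\in T_k$, $1\le i\le k$, and $c\in\Sigma$ differs from the symbol awaited at position $i$. Its *result* is $x[1..i-1]\,c\,x[i..k]$. Given a set $W$, the move is *crossing* if $x\notin L(W)$ and its result is in $L(W)$.

**Lemma 1.** We have $|T_k|=b(k-1,\nu-1)$. If $f_k=|T_k-L(W)|/|T_k|$, then the number of crossing moves at level $k$ is

$$(k+1-\nu)\,b(k,\nu-1)\,(f_k-f_{k+1}).$$

In particular, $f_k\ge f_{k+1}$.

*Proof.* A string in $T_k$ has exactly $\nu$ hits, one of them at the last position. It is specified by the positions of the other hits and by one of $d-1$ symbols for each miss. This gives $|T_k|$.

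A move inserts a miss and leaves the status of every other position unchanged. Hence its result is in $T_{k+1}$. Conversely, the moves with a given result $y\in T_{k+1}$ correspond to the $k+1-\nu$ misses of $y$. So there are $(k+1-\nu)b(k,\nu-1)$ moves, and each $x\in T_k$ is the source of $k(d-1)$ of them.

It follows that a fraction $f_k$ of the moves have their source outside $L(W)$, and a fraction $f_{k+1}$ have their result outside $L(W)$. The latter moves are among the former, because $L(W)$ is closed under supersequences. The difference consists of the crossing moves. $\square$

Next we look at a crossing move from the side of the known string. Let $|g|=\mu\ge1$. Let $\alpha(x)$ be the length of the longest prefix of $g$ that is a subsequence of $x$, and let $\beta(x)$ be the length of the longest such suffix. Then $g\le x'x''$ if and only if $\alpha(x')+\beta(x'')\ge\mu$.

A *near miss of $g$* is a pair $(x',x'')$ with $\alpha(x')+\beta(x'')=\mu-1$. Its length is $|x'x''|$, which is at least $\mu-1$. Figure 1 generates near misses.

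```
Procedure: NearMiss(g, k)          /* μ = |g|, k ≥ μ−1 */
begin    /* all choices are uniform and independent */
  choose μ of k+1 cells, mark them, and write g in them in order;
  choose one marked cell as the cut;
  fill each unmarked cell left of the cut with a symbol different
    from that of the nearest marked cell on its right;
  fill each unmarked cell right of the cut with a symbol different
    from that of the nearest marked cell on its left;
  let x' and x'' be the strings strictly left and right of the cut;
  return x'x'';
end
```

Figure 1: Generating a near miss

**Lemma 2.** For $k\ge\mu-1$, the string $g$ has $(k+1)\,b(k,\mu-1)$ near misses of length $k$. The pair $(x',x'')$ in $NearMiss(g,k)$ is uniformly distributed over them.

*Proof.* Suppose that the cut is the $j$-th marked cell. The greedy scan of $x'$ from the left hits exactly the marked cells of $x'$, so $\alpha(x')=j-1$. The greedy scan of $x''$ from the right likewise gives $\beta(x'')=\mu-j$. Thus the pair is a near miss, and the two scans recover all the choices.

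Conversely, take a near miss and place a cell between $x'$ and $x''$. Mark this cell and the hits of the two scans. This is a possible outcome of the procedure. Hence the near misses correspond bijectively to the

$$\mu\binom{k+1}{\mu}(d-1)^{k+1-\mu}=(k+1)\,b(k,\mu-1)$$

equally likely outcomes. $\square$

When $\mu=\nu$, the number of near misses exceeds the number of moves only by the factor $(k+1)/(k+1-\nu)$. The next lemma bounds the additional loss for unequal lengths. Put $B(\mu)=\binom{\mu+\Delta}{\Delta}(d-1)^\Delta$.

**Lemma 3.** Suppose that $1\le\nu\le\mu+\Delta$, $\nu\le k\le d\nu-1$ and $1\le\mu\le k+1$. Then $b(k,\mu-1)\le B(\mu)\,b(k,\nu-1)$.

*Proof.* For $1\le i\le k$ we have

$$\frac{b(k,i)}{b(k,i-1)}=\frac{k-i+1}{i(d-1)}.$$

If $i\ge\nu$, then $k-i+1\le d\nu-i\le i(d-1)$, and the ratio is at most 1. This proves the case $\mu\ge\nu$. If $\mu<\nu$, put $j=\nu-\mu\le\Delta$. Since $k-i+1\ge\nu-i$,

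$$\frac{b(k,\mu-1)}{b(k,\nu-1)}\le\prod_{i=\mu}^{\nu-1}\frac{i(d-1)}{\nu-i}=\binom{\mu+j-1}{j}(d-1)^j\le B(\mu).\qquad\square$$

The procedure in Figure 2 draws enough near misses at each level to compensate for both factors. It uses the numbers

$$w(\mu,k)=\left\lceil\frac{B(\mu)\,(k+1)}{\max\{1,\;k+1-\mu-\Delta\}}\right\rceil .$$

It also draws uniform strings, to deal with the case in which the insertions do not reach $L(W)$ early enough.

```
Procedure: Probe(g)                /* μ = |g|, λ = μ+Δ */
Output: a list of independently drawn strings.
begin
  for k = μ−1 to dλ−1 do
    append the outputs of w(μ,k) calls of NearMiss(g,k);
  for k = 1 to dλ do
    append two uniformly random strings of length k;
  return the list;
end
```

Figure 2: The strings to be tested around a known base

Let $\lambda=\mu+\Delta$ and $\mu\le l$. Every entry of $Probe(g)$ has length at most $d(l+\Delta)$, and the number of entries is at most

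$$3d\lambda+B(\mu)\Bigl((\Delta+1)\lambda+\sum_{j=1}^{(d-1)\lambda}\bigl(1+\lambda/j\bigr)\Bigr)=O(R). \tag{2}$$

**Lemma 4.** Let $W$ be a nonempty finite set of nonempty strings. Let $v\notin L(W)$ be a nonempty string with $|v|\le|g|+\Delta$ for all $g\in W$. If $Probe(g)$ is called once for each $g\in W$, then the expected total number of entries in $L(v)-L(W)$ is at least 1.

*Proof.* Put $\nu=|v|$ and $E=L(v)-L(W)$, and define $T_k$ and $f_k$ as above. Since $T_\nu=\{v\}$, we have $f_\nu=1$. Fix $k$ with $\nu\le k\le d\nu-1$. Let $z(g,k)$ be the number of near misses $(x',x'')$ of $g$ of length $k$ with $x'x''\in E$.

Consider a crossing move $(x,i,c)$ at level $k$, and put $x'=x[1..i-1]$ and $x''=x[i..k]$. Choose $g\in W$ with $g\le x'cx''$. Since $g\not\le x'x''$, we can write $g=g'cg''$ with $g'\le x'$ and $g''\le x''$. Moreover $\alpha(x')+\beta(x'')\le|g|-1$. Therefore $\alpha(x')=|g'|$ and $\beta(x'')=|g''|$, and $(x',x'')$ is counted by $z(g,k)$. The string $g$ and this pair determine the move, because $c=g[\alpha(x')+1]$. By Lemma 1,

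$$\sum_{g\in W}z(g,k)\ \ge\ (k+1-\nu)\,b(k,\nu-1)\,(f_k-f_{k+1}). \tag{3}$$

Let $g\in W$ have length $\mu$, and suppose $z(g,k)>0$. Then $\mu-1\le k\le d(\mu+\Delta)-1$, so $Probe(g)$ calls $NearMiss(g,k)$. By Lemma 2, the expected number of these calls with output in $E$ is

$$\frac{w(\mu,k)\,z(g,k)}{(k+1)\,b(k,\mu-1)}\ \ge\ \frac{z(g,k)}{(k+1-\nu)\,b(k,\nu-1)}.$$

The inequality follows from Lemma 3 and $\max\{1,k+1-\mu-\Delta\}\le k+1-\nu$. Summing over $g$ and $k$ and using (3), we find that the near misses contribute at least

$$\sum_{k=\nu}^{d\nu-1}(f_k-f_{k+1})=1-f_{d\nu}.$$

The uniform strings in any one of the lists contribute at least

$$2\sum_{k=\nu}^{d\nu}\frac{f_k|T_k|}{d^k}\ \ge\ 2f_{d\nu}\sum_{k=\nu}^{d\nu}\binom{k-1}{\nu-1}\Bigl(\frac1d\Bigr)^{\nu}\Bigl(1-\frac1d\Bigr)^{k-\nu}.$$

The last sum is the probability of at least $\nu$ successes in $d\nu$ independent trials with success probability $1/d$. It is at least $1/2$. Hence the uniform strings contribute at least $f_{d\nu}$, and the total is at least 1. $\square$

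Our main algorithm is shown in Figure 3. It examines each base once and never returns to it.

```
Procedure: LEARN_Δ(t)
Given: Mem.
Output: a nonempty subset H of the target.
begin
  H := {First};
  while some g ∈ H has not been examined do
    begin    /* examine g */
      let Q_g be the concatenation of t independent lists Probe(g);
      for each entry x of Q_g do
        if x ∉ L(H) and Mem(x) = "yes" then
          H := H ∪ {Shrink(x)};
    end
  output H;
end
```

Figure 3: A learning algorithm for targets of spread at most $\Delta$

**Theorem 1.** Let $H_*$ be a target of spread at most $\Delta$, and let $t\ge1$ be an integer. The algorithm $LEARN_\Delta(t)$ asks $O(tnR)$ membership queries and no equivalence query, and runs in $O(tn^2d(l+\Delta)R)$ time. It outputs $H_*$ with probability at least $1-n^2e^{-t}$.

*Proof.* We always have $H\subseteq H_*$, and every call of $Shrink$ adds a new base. So there are at most $n$ lists $Q_g$, each with $O(tR)$ entries by (2). There are at most $n$ calls of $Shrink$, each on a string of length at most $d(l+\Delta)\le R$. Generating an entry and testing it against $L(H)$ takes $O(nd(l+\Delta))$ time. The bounds on queries and time follow.

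For the error probability, imagine that $Q_g$ is drawn in advance for every $g\in H_*$. For $U\subseteq H_*$, put

$$E(U)=L(U)-L(H_*-U).$$

This set increases with $U$. Let $H$ be the output and let $U_*=H_*-H$. We claim that

$$\text{no list }Q_g\text{ with }g\in H\text{ has an entry in }E(U_*). \tag{4}$$

Indeed, such an entry $x$ would be positive and outside the language of the current hypothesis throughout the run. It would be queried, and a base $s\le x$ would be added. This contradicts $x\notin L(H)$.

Fix $v\in H_*$, and define $U_0=\emptyset$, $U_1=\{v\},U_2,\dots$ as follows. If $U_i=H_*$, the sequence ends. Otherwise, take the first $g\in H_*-U_i$, in a fixed order, whose list has an entry in $E(U_i)$, and put $U_{i+1}=U_i\cup\{g\}$. If there is no such $g$, we say that the sequence *stalls at step $i$*.

If $v\in U_*$, then (4) shows by induction that every $U_i$ is contained in $U_*$. Since $U_*\ne H_*$, the sequence then stalls at some step $i<n$. It therefore suffices to show that, for each $v$ and $i$, the probability of stalling at step $i$ is at most $e^{-t}$.

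Suppose that the sequence reaches step $i<n$. Condition on $U_1,\dots,U_i$ and on which entries of all the lists lie in each of $E(U_1),\dots,E(U_{i-1})$. These membership data determine the successive sets $U_1,\dots,U_i$. Thus the conditioning imposes a separate restriction on each entry, and the entries remain independent.

Put $W=H_*-U_i$. If a list $Q_g$ with $g\in W$ has an entry in $E(U_{i-1})$, the sequence does not stall at step $i$. Otherwise, the only restriction on each entry of these lists is that it lies outside $E(U_{i-1})$. Let $u$ be the member of $U_i-U_{i-1}$, and put $E'=L(u)-L(W)$. Then $E'\subseteq E(U_i)$. Also $E'$ is disjoint from $E(U_{i-1})$, because $u\notin U_{i-1}$. Hence the conditioning does not decrease the probability that any of these entries lies in $E'$.

The set $W$ is nonempty, $u\notin L(W)$, and $|u|\le|g|+\Delta$ for all $g\in W$. By Lemma 4, these probabilities sum to at least $t$. By independence, the probability that no entry lies in $E'$ is at most $e^{-t}$. A union bound over $v$ and $i$ completes the proof. $\square$

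Given $N\ge n$, the choice $t=\lceil\ln(N^2/\delta)\rceil$ makes the error probability at most $\delta$. If no bound is given, the learner takes $N=d^{|s|+\Delta+1}$, where $s$ is the output of $First$. This is valid because every base has length at most $|s|+\Delta$.

**Corollary 1.** For fixed $\Delta$, every target of spread at most $\Delta$ is identified from membership queries with probability at least $1-\delta$, in time polynomial in $n$, $l$, $d$ and $\log(1/\delta)$. If $\Delta=0$ and a bound $N\ge n$ is given, then $O(nl(d+\log l)\log(2N/\delta))$ queries suffice.

We now remove the randomness from the query bound. For $W\subseteq\Sigma^l$, a set of strings is called $(\Sigma^l-W)$-*universal* in [9] if its subsequences of length $l$ are exactly the strings in $\Sigma^l-W$. The construction of small universal sets is proposed there as a route to the equal-length problem. The case $\Delta=0$ of the next theorem provides them.

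**Theorem 2.** Let $W$ be a nonempty finite set of strings, with least length $l_0\ge1$ and greatest length $l$. There is a set $C$ of $O(|W|R(l+\Delta)\log d)$ strings, each of length at most $d(l+\Delta)$, such that:

1. $C\cap L(W)=\emptyset$;
2. every $v\notin L(W)$ with $|v|\le l_0+\Delta$ is a subsequence of a member of $C$.

*Proof.* Put $t=\lceil(l+\Delta+1)\ln d\rceil$ and call $Probe(g)$ independently $t$ times for each $g\in W$. Let $C$ consist of $\epsilon$ and all entries outside $L(W)$. By Lemma 4 and independence, a given string $v$ violates condition 2 with probability at most $e^{-t}$. There are fewer than $d^{l+\Delta+1}\le e^t$ strings to consider, so some outcome has no violation. $\square$

The next theorem makes no assumption on the spread.

**Theorem 3.** For every target $H_*$, membership queries alone suffice to find a set $H\subseteq H_*$ containing all bases of length at most $l_0+\Delta$. This can be done in either of the following ways.

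1. Deterministically, with $O(n^2R(l+\Delta)\log d)$ queries and no polynomial bound on the time.
2. With probability at least $1-\delta$, using $O(n^2R\log(2n/\delta))$ queries and time polynomial in $n$, $R$ and $\log(1/\delta)$. The output is a subset of $H_*$ in every run.

*Proof.* Start with $H=\{First\}$ and proceed in rounds. In each round, query a set of strings outside $L(H)$. At the first positive answer, apply $Shrink$, add the new base, and start another round. If all answers are negative, output $H$. There are at most $n$ rounds. Every missing base $v$ with $|v|\le l_0+\Delta$ satisfies $v\notin L(H)$ and $|v|\le|g|+\Delta$ for all $g\in H$.

For part 1, query a smallest set $C$ satisfying the length bound and the two conditions of Theorem 2 for $W=H$. It can be found by a finite search without queries. If such a base $v$ is missing, a member of $C$ contains it and is positive.

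For part 2, in the round with $|H|=i$, call $Probe(g)$ afresh $\lceil\ln(i(i+1)/\delta)\rceil$ times for each $g\in H$. Query the entries outside $L(H)$. If such a base $v$ is missing at the start of the round, Lemma 4 bounds the conditional probability of halting by $\delta/(i(i+1))$. These bounds sum to at most $\delta$.

The query counts follow from Theorem 2 and (2), respectively. The time for each entry in part 2 is as in Theorem 1. $\square$

**Corollary 2.** For fixed $\Delta$, targets of spread at most $\Delta$ are learnable deterministically from polynomially many membership queries. For bases of equal length, $O(n^2l^2(d+\log l)\log d)$ queries suffice.

The model of [9] has deterministic learners and counts only queries, so Corollary 2 answers their problem as posed.

For an arbitrary target, we can run part 2 of Theorem 3 and then continue as in [8]. That is, we ask an equivalence query for $H$, shrink the counterexample, add the resulting base, and repeat. Since $H\subseteq H_*$, every counterexample is positive and yields a new base.

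**Corollary 3.** For fixed $\Delta$, there is a randomized learner that always identifies every target, in time polynomial in $n$, $l$, $d$, $m$ and $\log(1/\delta)$. With probability at least $1-\delta$ it asks at most $h+1$ equivalence queries, where $h$ is the number of bases longer than $l_0+\Delta$.

## 4 Hardness results on learning with queries

The previous section gives polynomial bounds whose degree depends on $\Delta$. Here we show that little can be saved for $\Delta=0$, and that the dependence on $\Delta$ is necessary. The first bound is the usual counting argument.

**Theorem 4.** Let $1\le n\le d^l$. Suppose that a learner identifies each $n$-element subset of $\Sigma^l$ with probability at least $2/3$, using at most $Q$ membership queries and no other query. Then $Q\ge n(l\log d-\log n)-1$.

*Proof.* Distinct subsets define distinct languages. With its random choices fixed, the learner succeeds on at most $2^Q$ targets. Averaging gives $2^Q\ge\frac23\binom{d^l}{n}\ge\frac23(d^l/n)^n$. $\square$

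Thus, for fixed $d$ and $\delta\le 1/3$, $2\le n\le d^{l/2}$ and $N=n^{O(1)}$, the equal-length bound of Corollary 1 is optimal up to a factor $O(\log l\log n)$.

For unequal lengths, we follow the idea of [3]: a few short bases isolate many long candidates from one another.

**Theorem 5.** Let $\Delta\ge0$ and $q\ge1$ be integers, and put

$$l=(\Delta+2)(q+1)-1,\qquad M=((d-1)q)^{\Delta+2}.$$

There are a set $W$ of at most $d^2l^2$ strings of length $l-\Delta$ and a disjoint set $V$ of $M$ strings of length $l$ such that $W\cup V$ is a target and the following hold.

1. If a learner identifies each $W\cup\{v\}$, $v\in V$, with probability at least $2/3$, using at most $Q$ membership queries and no other query, then $Q\ge 2M/3-1$.
2. Let $1\le h\le M$. If a deterministic learner identifies each $W\cup V'$ with $V'\subseteq V$ and $|V'|=h$, using at most $Q$ membership queries and $h-1$ equivalence queries, then $Q>M-2h$.

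*Proof.* Put $r=\Delta+2$ and $p=rq-1$, so that $l=p+r$. Fix $a\in\Sigma$, and call the other symbols *special*. The string $a^p$ has $rq$ gaps, including its two ends. Divide them into $r$ groups of $q$ gaps.

Let $V$ consist of the strings obtained from $a^p$ by inserting exactly one special symbol in each group. Then $|V|=M$. Let $W$ consist of the strings obtained

* from $a^{p+1}$ by inserting one special symbol, or
* from $a^p$ by inserting two special symbols in the same group.

All these strings have length $p+2=l-\Delta$, and

$$|W|=(p+2)(d-1)+r\binom{q+1}{2}(d-1)^2\le d^2l^2.$$

A string in $V$ has too few copies of $a$ to contain a string of the first kind. An embedding of a string of the second kind would match all copies of $a$, and so would need two special symbols in one group. Hence $V\cap L(W)=\emptyset$. Comparing lengths now shows that $W\cup V$ is a target.

Inserting $a$ into any $v\in V$ creates a subsequence of the first kind. Inserting a special symbol creates one of the second kind. Therefore every proper supersequence of $v$ is in $L(W)$, and

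$$L(W\cup V')=L(W)\cup V'\qquad\text{for all }V'\subseteq V. \tag{5}$$

For part 1, fix the random choices and answer up to $Q$ queries according to $L(W)$. By (5), the run on $W\cup\{v\}$ is the same unless $v$ is one of the queried strings. So the learner succeeds for at most $Q+1$ choices of $v$. Averaging gives $Q+1\ge2M/3$.

For part 2, suppose that $Q\le M-2h$. An adversary labels the members of $V$ as the run proceeds. It answers membership queries outside $V$ according to $L(W)$. It answers those in $V$ according to their labels, giving an unlabeled string the label negative. On an equivalence query, it picks an unlabeled $v\in V$, labels it contrary to the hypothesis, and returns it.

Within the permitted numbers of queries, at most $h-1$ strings become positive and at least $h+1$ stay unlabeled. Thus the positive strings can always be completed to an $h$-element set $V'$ in at least two ways. By (5), both targets agree with all the answers. The learner fails on one of them. $\square$

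**Corollary 4.** Fix $d\ge2$ and a nondecreasing function $\varphi:\mathbb N\to\mathbb N$. Consider the targets with spread at most $\varphi(l)$. They are learnable from a number of membership queries polynomial in the total length of the bases if and only if $\varphi$ is bounded. This holds both for deterministic learners and for learners with success probability $2/3$.

*Proof.* If $\varphi$ is bounded, apply Corollary 2. Otherwise, fix any $\Delta$. For all large $q$, the targets in part 1 of Theorem 5 belong to the class. Their total length is $O(l^3)$, and they require $\Omega(l^{\Delta+2})$ queries. Since $\Delta$ is arbitrary, no polynomial bound holds. $\square$

## 5 Conclusion

We have shown that a nonempty union of any number of subsequence languages can be learned from polynomially many membership queries when the lengths of its bases differ by at most a known constant. No unbounded nondecreasing allowance on this difference has the same property. Figure 4 compares the bounds.

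| Nonempty targets | Learner | Equivalence queries | Membership queries |
|---|---|---|---|
| One base [8] | deterministic, polynomial time | 0 | $dl+l+1$ |
| Arbitrary [8] | deterministic, polynomial time | $n+1$ | $mn$ |
| At most two bases of equal length [9] | deterministic | 0 | polynomial |
| Spread at most $\Delta$ (Theorem 1) | randomized, polynomial time | 0 | $O(n\,l^{\Delta+1}\log l\,\log(2N/\delta))$ |
| Spread at most $\Delta$ (Theorem 3) | deterministic | 0 | $O(n^2l^{\Delta+2}\log l)$ |
| Spread $\Delta$, $n=O(l^2)$ (Theorem 5) | any | 0 | $\Omega(l^{\Delta+2})$ |

Figure 4: Summary of the bounds for fixed $d$ and $\Delta$, with $l\ge2$ and $N\ge n$

Our polynomial-time learners are randomized, and our deterministic learner uses exhaustive search. It remains open whether the sets of Theorem 2 can be constructed in deterministic polynomial time for fixed $\Delta$. The exact exponent of $l$ for each $\Delta\ge1$ is also undetermined.
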